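# Time dependence in reductions of Markov chains and Bayesian networks via lumping

Claude

*Autonomous unpublished manuscript*

**Abstract.** A homogeneous Markov chain is a Bayesian network on a path. A lumping of it factorises over that path exactly when it is a Markov chain, possibly with time-dependent transition probabilities. We determine all non-homogeneous Markov chains that arise in this way from a finite state space. In particular, a chain with full support arises if and only if its transition matrices are eventually periodic. A Markovian lumping of an irreducible aperiodic chain from $k$ to $l$ states is homogeneous after $k-l$ steps. It is homogeneous from the start if the transition matrix is invertible or if time is continuous. We also give a polynomial-time test for factorisation, treat dynamic Bayesian networks, and show that on the square lattice factorisation is undecidable.

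## 1. Introduction

A Bayesian network (BN) describes a random vector $(X_v)_{v\in V}$ by a directed acyclic graph (DAG) $\mathcal G$ and one conditional probability distribution (CPD) per vertex. Merging states through a surjection $f:\mathcal A\to\mathcal B$ gives the lumped vector $U_v=f(X_v)$. Hoessly [9] studied when this operation respects the graph, starting from the condition

> (D1) $(U_v)_{v\in V}$ factorises over $\mathcal G$.

For a homogeneous discrete-time Markov chain (DTMC), (D1) is weaker than classical weak lumpability. It only asks that $U$ be a possibly non-homogeneous chain (NHDTMC), with transition matrices $Q_0,Q_1,\dots$. Lumping can therefore turn a model with one CPD into a model with many, and [9, §5] asks for a practical condition for the lumped chain to be an NHDTMC. We consider three questions.

1. Which NHDTMCs are lumpings of finite DTMCs?
2. How can (D1) be checked for a given DTMC?
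3. What happens on other DAGs with repeated CPDs?

The first question also matters for modelling. Time-dependent transition probabilities are naturally attributed to unobserved variables that have not yet reached equilibrium. One wants to know which time dependence such variables can produce without also producing memory.

Our main result, Theorem 6, answers the first question completely. For large $t$, the chains that occur are those of the form
$$Q_t(b,c)=W_t(b,c)\,\frac{h_{t+1}(c)}{h_t(b)},$$
where $W$ and $h$ belong to an explicit class of sequences and $W$ is *periodic in $t$ on every transition that can be repeated*.

This is very restrictive. Independent bits with $\mathbb P(U_t=1)=\frac12+2^{-t-2}$ are not a lumping of any finite DTMC, although their marginals are those of a two-state chain. For an irreducible aperiodic chain, all time dependence ends after $|\mathcal A|-|\mathcal B|$ steps (Corollary 9). Convergence to equilibrium alone would only show that $Q_t$ has a limit.

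Corollary 5 answers the second question. For the third, the rigidity extends to dynamic BNs (Corollary 11), and a weaker form holds for rational CPDs on all DAGs of bounded degree (Theorem 12). No general test exists once vertices have two parents (Theorem 13).

### 1.1. Previous approaches

The classical theory asks when $f(X)$ is a *homogeneous* chain. It begins with Burke and Rosenblatt [2] and Kemeny and Snell [12]. Finite characterisations are due to Rubino and Sericola [14] and to Gurvits and Ledoux [7], and recent developments include [4, 5]. Markovian functions of a chain are also the subject of Kelly [11], which we have not been able to consult.

Dey and Mukherjea [6] give conditions for lumping chains that are already non-homogeneous. Finite DTMCs with a non-homogeneous Markov image appear in [9, Appendix B] and [4, Example 2.1]. Both examples come from periodic chains. Theorem 8 shows that, apart from an initial segment, this is the only mechanism available to an irreducible chain.

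Heller [8] characterised all functions of finite chains through the existence of an invariant polyhedral cone, which is not an explicit condition on the $Q_t$. An explicit answer was known when $U$ has two states, one of them absorbing. This is the characterisation of discrete phase-type distributions, due to Berstel and Soittola [1, 16] in the language of rational sequences and to O'Cinneide [13] in probabilistic terms. We use that result and extend it to all NHDTMCs on finitely many states.

The linear algebra in §3.1 is that of [7, 8]. Viewing exponential polynomials as Laurent polynomials is standard in the arithmetic of linear recurrences, see e.g. [3]. The new step is to remove common divisors from the hidden distributions and compare degrees around cycles. The proof of Theorem 13 uses Kari's finite tiling problem [10]. Tilings are used in a similar spirit for tensor networks in [15].

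### 1.2. Content

Section 2 fixes notation and defines chains of finite type. Section 3 contains the test, the classification and the rigidity theorem. Section 4 treats special classes of chains and networks, and Section 5 lists open questions. Three proofs and two examples are placed in the appendices.

## 2. Preliminaries

### 2.1. Notations

Let $|\mathcal A|=k$ and $|\mathcal B|=l$, and let $f:\mathcal A\to\mathcal B$ be surjective. Distributions are row vectors and $\mathbf 1$ is the column of ones. For $b\in\mathcal B$, let $D_b$ be the diagonal matrix whose diagonal is the indicator of $f^{-1}(b)$.

We allow infinite DAGs in which every vertex has finitely many ancestors. Factorisation then means factorisation on every finite set of vertices that is closed under taking parents. *Full support* means that every configuration of finitely many variables has positive probability.

### 2.2. DTMCs as BNs

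Let $(X_t)_{t\ge0}$ be a DTMC on $\mathcal A$ with transition matrix $P$ and initial distribution $\alpha$. We do not assume full support. Put $x_t=\alpha P^t$ and $U_t=f(X_t)$. For a word $w=b_0\cdots b_n$ over $\mathcal B$, define
$$\varphi_w=D_{b_0}PD_{b_1}\cdots PD_{b_n}\mathbf 1,\qquad\text{so that}\qquad \mathbb P(U_t\cdots U_{t+n}=w)=x_t\varphi_w .$$
We write $\mathcal B_t=\{b:\mathbb P(U_t=b)>0\}$, and $Q_t(b,c)=\mathbb P(U_{t+1}=c\mid U_t=b)$ for $b\in\mathcal B_t$. On the path $0\to1\to\cdots$, condition (D1) says that $U$ is an NHDTMC.

### 2.3. Exponential polynomials

An *exponential polynomial* is a sequence $a(s)=\sum_\lambda p_\lambda(s)\lambda^s$, where the sum is finite, $\lambda\in\mathbb C^\times$ and $0\ne p_\lambda\in\mathbb C[s]$. Any tail of the sequence determines this expression, and the $\lambda$ are called its *roots*. We call $a$ *dominated* if it is nonzero and exactly one root has maximal modulus. In that case $a(s)\sim cs^j\lambda^s$ for some $c\neq0$ and $j\ge 0$.

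**Theorem 1** (Berstel, Soittola; [1, Chapter 8], [16]). *For a sequence $(a_t)$ of nonnegative reals, the following are equivalent.*

- *$a_t=uM^tv$ for some row $u$, square matrix $M$ and column $v$ with nonnegative entries.*
- *There is $d\ge1$ such that each sequence $s\mapsto a_{ds+r}$, $0\le r<d$, is eventually zero or eventually equal to a dominated exponential polynomial.*

If $d$ has this property, then so does every multiple of $d$.

**Lemma 2.** *Let $\Gamma\subset\mathbb C^\times$ be a free abelian group with basis $\gamma_1,\dots,\gamma_m$, closed under complex conjugation. Let $R$ be the ring of exponential polynomials with roots in $\Gamma$.*

1. *Setting $z_i=\gamma_i^s$ identifies $R$ with $\mathbb C[s,z_1^{\pm1},\dots,z_m^{\pm1}]$. Thus $R$ is a unique factorisation domain with units $c\gamma^s$, where $c\neq 0$ and $\gamma\in\Gamma$. Conjugation and the shift $s\mapsto s+1$ are ring automorphisms.*
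2. *Let $\delta$ be the degree in one of $s$, $z_i$, $z_i^{-1}$. Then $\delta$ is shift invariant, $\delta(aa')=\delta(a)+\delta(a')$, and $\delta(a+a')\le\max(\delta(a),\delta(a'))$. If $\delta(a)\le0$ for all these $\delta$, then $a$ is constant.*
3. *Every divisor in $R$ of a dominated element is dominated.*

*Proof.* The sequences $s^j\gamma^s$ are linearly independent, which gives (1). The shift sends $s$ to $s+1$ and $z_i$ to $\gamma_iz_i$, which gives (2).

For (3), let $a^{\rm top}$ be the sum of the terms of $a$ whose roots have maximal modulus. Since $R$ is a domain, $(aa')^{\rm top}=a^{\rm top}a'^{\,\rm top}$. A nonzero element has a single root if and only if $\deg_{z_i}+\deg_{z_i^{-1}}$ vanishes on it for every $i$. These quantities are nonnegative and additive on products. So if $(aa')^{\rm top}$ has a single root, then so does $a^{\rm top}$. ∎

### 2.4. NHDTMCs of finite type

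**Definition 3.** An NHDTMC $U$ on $\mathcal B$ is of *finite type* if there are

- an integer $d\ge1$ and a time $T$,
- a directed graph $\mathcal H$ with vertices in $(\mathbb Z/d)\times\mathcal B$ and edges of the form $(r,b)\to(r+1,c)$,
- positive numbers $h_t(b)$ and $W_t(b,c)$,

such that the following hold for all times $t=ds+r\ge T$, where $0\le r<d$.

- **(F1)** $\mathbb P(U_t=b)>0$ if and only if $(r,b)$ is a vertex. Likewise $\mathbb P(U_t=b,U_{t+1}=c)>0$ if and only if $(r,b)\to(r+1,c)$ is an edge.
- **(F2)** On every edge, $Q_t(b,c)=W_t(b,c)\,h_{t+1}(c)/h_t(b)$.
- **(F3)** For every vertex, $s\mapsto h_{ds+r}(b)$ is a dominated exponential polynomial. So is $s\mapsto W_{ds+r}(b,c)$ for every edge.
- **(F4)** If an edge lies on a directed cycle of $\mathcal H$, then $s\mapsto W_{ds+r}(b,c)$ is constant.

**Example 1.** A fair coin decides whether a particle survives each step with probability $1/2$ or with probability $1/3$. Let $U_t$ indicate that it is alive at time $t$. This is an NHDTMC and a lumping of a three-state DTMC, and $Q_t$ is not eventually periodic. It is of finite type with $d=T=1$ and
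$$h_t(1)=1+(\tfrac23)^t,\quad h_t(0)=1,\quad W_t(1,1)=\tfrac12,\quad W_t(0,0)=1,\quad W_t(1,0)=\tfrac12+(\tfrac23)^{t+1}.$$

## 3. Results

### 3.1. Generalities on lumped DTMCs

Let $\mathcal N=\{x\in\mathbb R^{\mathcal A}:x\varphi_w=0\text{ for all }w\}$. We have $D_b\varphi_w\in\{\varphi_w,0\}$ and $P\varphi_w=\sum_b\varphi_{bw}$. Hence $P$ and the $D_b$ act from the right on $\mathcal V=\mathbb R^{\mathcal A}/\mathcal N$. Since $\mathbf 1=\sum_b\varphi_b$, the functional $x\mapsto x\mathbf 1$ is also defined on $\mathcal V$.

**Lemma 4.** *(D1) holds if and only if, for all $t\geq 0$ and $b,c\in\mathcal B$,*
$$(x_{t+1}\varphi_c)\;x_tD_bPD_c=(x_t\varphi_{bc})\;x_{t+1}D_c\qquad\text{in }\mathcal V.\tag{1}$$

*Proof.* Multiply (1) by $\varphi_w$. Both sides vanish unless $w$ starts with $c$, and in that case we obtain
$$\mathbb P(U_{t+1}=c)\,\mathbb P(U_tU_{t+1}\cdots=bw)=\mathbb P(U_tU_{t+1}=bc)\,\mathbb P(U_{t+1}\cdots=w).$$
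So (1) says that $U_t$ is independent of $(U_{t+2},U_{t+3},\dots)$ given $U_{t+1}$. This holds for all $t$ exactly when every reversed sequence $(U_n,\dots,U_0)$ is Markov. The Markov property is invariant under time reversal. ∎

**Corollary 5.** *(D1) holds if and only if (1) holds for all $t<k(k+1)/2$. This can be checked with $O(k^4)$ arithmetic operations.*

*Proof.* As $x_{t+1}=x_tP$, equation (1) is linear in the symmetric matrix $S_t=x_t^\top x_t$. We have $S_{t+1}=P^\top S_tP$. By the Cayley–Hamilton theorem, every $S_t$ is a linear combination of those with $t<k(k+1)/2$.

A basis of the span of the $\varphi_w$ is found in $O(lk^3)$ operations by closing $\{\varphi_b\}$ under the maps $D_bP$. For each $t$, testing (1) against this basis takes $O(k^2)$ operations. ∎

### 3.2. Classification of the lumped chains

**Theorem 6.** *An NHDTMC on a finite set has the law of a lumping of a finite DTMC if and only if it is of finite type.*

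*Proof.* Sufficiency is proved in Appendix A.1. For necessity, suppose that $U=f(X)$ is an NHDTMC.

*Step 1: the period and the graph.* Let $\Gamma_0$ be the group generated by the nonzero eigenvalues of $P$. Choose $d$ divisible by the order of its torsion subgroup, and by the integers that Theorem 1 gives for the sequences $x_t\varphi_b$ and $x_t\varphi_{bc}$. Then $\Gamma=\{\gamma^d:\gamma\in\Gamma_0\}$ satisfies the assumptions of Lemma 2. By the Jordan normal form, the coordinates of $s\mapsto x_{ds+r}$ agree with elements of $R$ for $s\ge k$. We identify them with these elements.

Each of the sequences $x_{ds+r}\varphi_b$ and $x_{ds+r}\varphi_{bc}$ is either zero in $R$, or dominated and hence eventually positive. The nonzero ones define a graph $\mathcal H$ satisfying (F1). For a vertex $y=(r,b)$ and an edge $e$ from $y$ to $y'=(r+1,c)$, write
$$q_y(s)=x_{ds+r}\varphi_b,\qquad q_e(s)=x_{ds+r}\varphi_{bc}.$$

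*Step 2: removing common divisors.* Fix a basis of the real space $\mathcal V$. The class of $x_{ds+r}D_b$ is a nonzero vector $v_y$ with coordinates in $R$. Let $g_y$ be a greatest common divisor of these coordinates, and write
$$v_y=g_y\psi_y,\qquad h_y=\psi_y\mathbf 1,\qquad\text{so that}\qquad q_y=g_yh_y.\tag{2}$$
The coordinates of $\psi_y$ have no common prime factor. By Lemma 2(3), $g_y$ and $h_y$ are dominated. After multiplying $g_y$ by a unit, we may assume that
$$h_y(s)\sim s^{j_y}\quad\text{for some integer }j_y\ge0.\tag{3}$$

The coordinates of $v_y$ are real, so the conjugate $\overline{g_y}$ is another greatest common divisor. Since $q_y$ is real, $\overline{h_y}$ is therefore a unit times $h_y$. By (3) this unit tends to $1$, so it equals $1$. Thus $h_y$ and $g_y$ are real and eventually positive.

*Step 3: the weights.* Consider an edge $e$ as above. For a sequence $a$ attached to $y'$, let $a^+(s)=a(s+1)$ if $r=d-1$, and let $a^+=a$ otherwise. Equation (1) becomes the identity $q_{y'}^+\,v_yPD_c=q_e\,v_{y'}^+$ over $R$. Inserting (2) gives
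$$\psi_yPD_c=W_e\,\psi_{y'}^+,\qquad W_e=\frac{q_e}{g_y\,h_{y'}^+}.\tag{4}$$

A priori $W_e$ lies in the fraction field of $R$. However, the vector $\psi_yPD_c$ has coordinates in $R$, and those of $\psi_{y'}^+$ have no common prime factor. Hence $W_e\in R$.

The element $W_e$ divides $q_e$, so it is dominated. It is also eventually positive. For large $s$,
$$Q_{ds+r}(b,c)=\frac{q_e(s)}{q_y(s)}=W_e(s)\,\frac{h^+_{y'}(s)}{h_y(s)}.\tag{5}$$
Setting $h_{ds+r}(b)=h_y(s)$ and $W_{ds+r}(b,c)=W_e(s)$ gives (F2) and (F3) for $T$ large.

*Step 4: cycles.* Let $\delta$ be one of the degrees in Lemma 2(2), and define the degree of a vector as the largest degree of a coordinate. Multiplying by the constant matrix $PD_c$ cannot increase it. So (4) gives
$$\delta(W_e)\le\delta(\psi_y)-\delta(\psi_{y'}).$$
Summing along a directed cycle $C$ gives $\delta\big(\prod_{e\in C}W_e\big)\le0$ for every $\delta$. The product is therefore a nonzero constant. It follows that each factor is a unit $W_e=c_e\gamma_e^s$, and that $\prod_{e\in C}\gamma_e=1$.

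Since $W_e$ is eventually positive, $\gamma_e>0$. By (3), (5) and $Q_t(b,c)\le1$, the sequence $W_e$ grows at most polynomially, so $\gamma_e\le1$. Hence $\gamma_e=1$ for all $e\in C$, which is (F4). ∎

**Remark 1.** If $q_y(s)$ is bounded away from zero for large $s$, then $h_y(s)\to1$. Indeed, (2) and (3) give $q_y(s)\sim cs^{i+j_y}\lambda^s$ with $i\ge0$. Since also $q_y\le1$, this forces $j_y=0$.

**Corollary 7.** *An NHDTMC with full support is a lumping of a finite DTMC if and only if $(Q_t)$ is eventually periodic.*

*Proof.* If $(Q_t)$ is eventually periodic, adjoining a finite deterministic clock to $U$ gives a DTMC.

Conversely, apply Theorem 6. By full support, every edge of $\mathcal H$ lies on a cycle, so for $t\ge T$ the matrices $W_t$ are positive and $d$-periodic. As $Q_t$ is stochastic, $h_t=W_th_{t+1}$. With $K=W_t\cdots W_{t+d-1}$, we get $h_t=K^nh_{t+nd}$ for all $n$.

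By the Perron–Frobenius theorem, the direction of $K^nz$ tends to the Perron direction of $K$, uniformly over nonzero $z\ge0$. Hence $h_t$ is a Perron vector of $K$, and so is $h_{t+d}$. By (F2), $Q_t$ is determined by $W_t$ and the direction of $h_{t+1}$. Thus $Q_{t+d}=Q_t$ for $t\ge T$. ∎

### 3.3. Rigidity of the lumped CPDs

The period and the time $T$ found above are not explicit. We now identify them when no lumped transition dies out gradually, that is, under the condition

> (R) the nonzero values of $\mathbb P(U_t=b,U_{t+1}=c)$, over all $t,b,c$, are bounded away from zero.

Let $p$ be the least common multiple of the periods of the recurrent classes of $P$. Put
$$x_t^*=\lim_{n\to\infty}x_{t+pn},\qquad Q_t^*(b,c)=\frac{x^*_t\varphi_{bc}}{x^*_t\varphi_b},$$
with $0/0=0$. Both are $p$-periodic in $t$. Let $\nu$ be the least integer $\nu\ge0$ with $\operatorname{rank}P^\nu=\operatorname{rank}P^{\nu+1}$. Thus $\nu<k$, and $\nu=0$ if $P$ is invertible.

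**Theorem 8.** *Assume (D1). Then (R) holds if $P$ has no transient states, and also if $U$ has full support. Whenever (R) holds,*
$$Q_t(b,c)=Q_t^*(b,c)\qquad\text{for all }t\ge\nu,\ b\in\mathcal B_t,\ c\in\mathcal B.$$

*Proof.* Suppose that $P$ has no transient states. Along a residue class modulo $p$, each entry of $P^t$ is identically zero or has a positive limit, and (R) follows. If $U$ has full support, the entries of the $Q_t$ take finitely many positive values by Corollary 7, and (R) follows again.

Now assume (R), and take $\mathcal H$, $W$ and $h$ from the proof of Theorem 6, with $W_t=0$ off the edges. After time $T$, an edge $e$ that lies on no cycle is traversed at most once. Then $\sum_sq_e(s)$ converges, contrary to (R). So all edges lie on cycles, and $W_t$ is periodic.

By Remark 1, $h_t\to1$. Hence $W_t-Q_t\to0$ on the rows $\mathcal B_t$. On these rows we also have $Q_t-Q_t^*\to0$, because $x_t-x_t^*\to0$ and $x_t\varphi_b$ is bounded below. A periodic sequence that tends to zero vanishes. So, for large $t$, $W_t$ is a stochastic matrix from $\mathcal B_t$ to $\mathcal B_{t+1}$ and agrees with $Q_t^*$ on the rows $\mathcal B_t$. Letting $n\to\infty$ in
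$$h_t=W_t\cdots W_{t+n-1}h_{t+n}$$
gives $h_t=\mathbf 1$. This proves the claim for all large $t$.

To descend to $t=\nu$, consider the linear spaces
$$L_t=\Big\{x\in\mathbb R^{\mathcal A}:\ x\varphi_{b_0\cdots b_n}=(x\varphi_{b_0})\prod_{i=0}^{n-1}Q^*_{t+i}(b_i,b_{i+1})\ \text{ for all words }b_0\cdots b_n\Big\}.$$
They satisfy $L_{t+p}=L_t$, and we have shown that $x_t\in L_t$ for large $t$.

Fix $t\ge\nu$ and let $E$ be the span of the $x_{t+pn}$, $n\ge0$. This is a $P^p$-invariant subspace of the row space of $P^\nu$, on which $P$ is injective. Hence $E=EP^{pn}$ for every $n$, and for large $n$ the right-hand side lies in $L_t$. Thus $x_t\in L_t$, and the words of length two give the claim. ∎

## 4. Examples and special cases

### 4.1. Irreducible aperiodic chains

**Corollary 9.** *Let $P$ be irreducible and aperiodic with stationary distribution $\pi$, and assume (D1). From time $\min(\nu,k-l)$ on, $U$ is homogeneous with transition matrix $Q^*(b,c)=\pi\varphi_{bc}/\pi\varphi_b$. In particular, if $P$ is also invertible, then $U$ is an NHDTMC if and only if it is a DTMC.*

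*Proof.* Here $p=1$ and $x_t^*=\pi$, so only the bound $k-l$ remains to be shown. The space $L=L_t$ is invariant under each $D_b$. It is invariant under $P$ because $P\varphi_w=\sum_b\varphi_{bw}$. It contains $\pi=\lim x_t$, and hence the $l$ independent vectors $\pi D_b$.

The quotient $\mathbb R^{\mathcal A}/L$ therefore has dimension at most $k-l$. Some power of $P$ annihilates the class of $\alpha$ in this quotient, so $P^{k-l}$ does. ∎

**Example 2.** The bound $k-l$ is attained for $l=2$ and every $k\ge3$. Let $(\xi_t)$ be independent fair bits and put
$$X_t=\min\big(k-1,\ \min\{j\ge0:\xi_{t+j}=0\}\big).$$
This is an irreducible aperiodic DTMC on $\{0,\dots,k-1\}$, and $f(x)=\min(x,1)$ gives $U_t=\xi_t$. Conditioning on $X_0=k-2$ fixes $\xi_0=\dots=\xi_{k-3}=1$ and $\xi_{k-2}=0$. The $U_t$ remain independent, so (D1) holds. But $Q_{k-3}(1,0)=1$, whereas $Q^*(1,0)=1/2$.

**Corollary 10.** *Let $X$ be an irreducible homogeneous continuous-time chain on a finite set, with any initial distribution. If $f(X)$ is a Markov process, then it is time-homogeneous.*

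*Proof.* Let $K_\tau(b,c)=\mathbb P_\pi(U_\tau=c\mid U_0=b)$. The chain $(X_{i\tau})_{i\ge0}$ has a positive, invertible transition matrix. By Corollary 9, $(U_{i\tau})_{i\geq 0}$ is homogeneous with matrix $K_\tau$. Letting $i\to\infty$ in its $j$-step transition probabilities shows that $K_\tau^{\,j}=K_{j\tau}$. Therefore
$$\mathbb P(U_s=b,U_{s+t}=c)=\mathbb P(U_s=b)\,K_t(b,c)$$
whenever $s/t$ is rational. By continuity it holds for all $s$ and $t$. ∎

Corollary 9 fails on countable state spaces, even for positive recurrent chains (Example 3).

### 4.2. Higher-order DTMCs and dynamic BNs

A *dynamic BN of order $m\geq1$* has vertex set $V_0\times\mathbb N_0$ with $V_0$ finite, and no edge decreases time. For $t\ge m$, the parents of $(v,t)$ lie in the time slices $t-m,\dots,t$. Neither their positions relative to $t$ nor the CPD of $(v,t)$ depend on $t\geq m$.

**Corollary 11.** *If a dynamic BN with full support satisfies (D1), then the CPD of $U_{(v,t)}$ is the same for all $t\ge m+k^{m|V_0|}$.*

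*Proof.* The blocks $Y_t$ formed by the slices $t,\dots,t+m-1$ of $X$ are a DTMC on $k^{m|V_0|}$ states. Its $m$-step matrix is positive, so it is irreducible and aperiodic. By (D1), the lumped blocks $Z_t$ form an NHDTMC. By Corollary 9, its transition matrix is constant for $t\ge k^{m|V_0|}$.

This matrix determines the law of $U_{(v,t+m)}$ given $Z_t$ and the vertices preceding it in a fixed topological order of its slice. By (D1), that law is its CPD. ∎

### 4.3. Highly symmetric BNs of unbounded width

On DAGs of unbounded width, a single CPD can give arbitrarily many different lumped CPDs (Example 4). For rational CPDs, unique factorisation in $\mathbb Z$ still constrains the local behaviour at most vertices.

The *closed blanket* of $v$ consists of $v$, its parents, its children and their parents. The *conditional odds* at $v$ are the ratios $\mathbb P(U=u')/\mathbb P(U=u)$, where $u$ and $u'$ agree outside $v$.

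**Theorem 12.** *Consider a BN on $N$ vertices whose closed blankets have at most $\beta$ elements. Suppose that all entries of its CPDs and priors are positive integer multiples of $1/D$, for an integer $D\geq2$, and that (D1) holds. Let $\varepsilon>0$. At all but at most $\varepsilon N$ vertices, the conditional odds are fractions with numerator and denominator at most $D^{\beta^2/\varepsilon}$. In particular, they lie in a finite set that does not depend on $N$.*

In contrast, Corollary 5 has no analogue in two dimensions. Let $\mathcal G_\square$ have the vertices $(i,j)\in\mathbb Z^2$ with $i+j\ge0$. Those with $i+j=0$ are sources, and every other vertex $(i,j)$ has the parents $(i-1,j)$ and $(i,j-1)$.

**Theorem 13.** *Consider BNs on $\mathcal G_\square$ with uniform priors and with the same strictly positive rational CPD at all other vertices. Given this CPD and a map $f$ onto two states, it is undecidable whether (D1) holds.*

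The proofs are in Appendices A.2 and A.3.

## 5. Discussion

For finite DTMCs, the gap between (D1) and weak lumpability has three sources:

- an initial segment caused by the eigenvalue $0$ of $P$,
- periodicity of $P$,
- lumped transitions whose probability tends to zero.

Theorem 8 shows that there are no others, and Theorem 6 describes exactly what they can produce together. A Markov model whose transition probabilities drift forever therefore cannot be explained exactly by a finite irreducible hidden chain.

We do not know the least number of states needed to realise a given chain of finite type, or whether the quadratic horizon in Corollary 5 is necessary. Our arguments use exact identities, and a quantitative version for approximately Markov lumpings would need other ideas. We also leave open whether, in the setting of Theorem 13, (D1) forces the lumped CPDs to be eventually periodic in the depth.

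## Appendix A. Proofs

### A.1. Proof of sufficiency in Theorem 6

Call a function $F$ on words *$\mathbb R_+$-rational* if $F(w)=\lambda M_w\omega$, where $M_{b_0\cdots b_t}=M_{b_0}\cdots M_{b_t}$ and the row $\lambda$, the matrices $M_b$ and the column $\omega$ are nonnegative. We use the following standard facts [1, Chapters 1 and 3]. The class contains all finitely supported nonnegative functions and all indicators of regular languages. It is closed under sums, pointwise products and the Cauchy product $(F*F')(w)=\sum_{w=w'w''}F(w')F'(w'')$.

Let $U$ be of finite type and put $\mu(b_0\cdots b_t)=\mathbb P(U_0\cdots U_t=b_0\cdots b_t)$, with value $1$ on the empty word.

*Step 1: $\mu$ is $\mathbb R_+$-rational.* For $t\ge T$ and a word of positive probability, (F2) telescopes to
$$\mu(b_0\cdots b_t)=\frac{\mu(b_0\cdots b_T)}{h_T(b_T)}\ \prod_{i=T}^{t-1}W_i(b_i,b_{i+1})\ \ h_t(b_t).\tag{6}$$
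We split the right-hand side into three kinds of factors.

- Let $F_0$ be the fraction in (6) times those $W_i$ whose edges lie on cycles. Set $F_0=0$ if $t<T$ or if the word has probability zero. By (F1) and (F4), $F_0$ is computed by a finite automaton with nonnegative weights, which stores the word up to time $T$ and afterwards the current vertex of $\mathcal H$. So $F_0$ is $\mathbb R_+$-rational.

- Let $F_1(b_0\cdots b_t)=h_t(b_t)$ if $t\ge T$ and $b_t\in\mathcal B_t$, and let $F_1=0$ otherwise. By (F3) and Theorem 1, for each fixed last letter the value is given by an $\mathbb R_+$-rational function of the length. Multiplying by the indicator of the last letter and summing shows that $F_1$ is $\mathbb R_+$-rational.

- Let $e$ be an edge on no cycle. Let $F_e$ be the weight $W_i(b_i,b_{i+1})$ at the first traversal of $e$ with $i\geq T$, and let $F_e=1$ if there is none. The words whose last step is this first traversal form a regular language $J_e$. By (F3) and Theorem 1, $F_e$ agrees on $J_e$ with an $\mathbb R_+$-rational function $a_e$ of the length. A word has at most one prefix in $J_e$, so
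$$F_e=(a_e\mathbb 1_{J_e})*\mathbb 1_{\mathcal B^*}+\mathbb 1_{\mathcal B^*\setminus J_e\mathcal B^*}$$
is $\mathbb R_+$-rational. Here $\mathcal B^*$ is the set of all words.

A walk in $\mathcal H$ uses each edge on no cycle at most once. By (6), $\mu$ is the sum of $F_0F_1\prod_eF_e$ and a finitely supported nonnegative function. Hence $\mu(w)=\lambda M_w\omega$ with nonnegative data.

*Step 2: normalisation.* This step is standard. Delete the indices $i$ with $(\lambda M_w)_i=0$ for all $w$, and put $M=\sum_bM_b$. From $\sum_b\mu(wb)=\mu(w)$ we get $\lambda M_wM^n\omega=\mu(w)$ for all $n$. So the vectors $M^n\omega$ are bounded. A limit point $\omega^*$ of their Cesàro means satisfies $M\omega^*=\omega^*$ and $\mu(w)=\lambda M_w\omega^*$.

Let $I=\{i:\omega_i^*>0\}$, and note that $M(i,j)=0$ for $i\notin I$ and $j\in I$. On $\mathcal A=I\times\mathcal B$ define
$$\alpha(j,c)=(\lambda M_c)_j\,\omega^*_j,\qquad P\big((i,b),(j,c)\big)=M_c(i,j)\,\frac{\omega_j^*}{\omega_i^*},\qquad f(i,b)=b.$$
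Then $\alpha$ is a distribution and $P$ is stochastic. The lumped chain gives the word $w$ probability $\lambda M_w\omega^*=\mu(w)$. ∎

### A.2. Proof of Theorem 12

For every configuration $u$, the number $n(u)=D^N\,\mathbb P(U=u)$ is an integer between $1$ and $D^N$. By (D1), the conditional odds at $v$ depend only on the values in the closed blanket of $v$. Among these odds, written in lowest terms, let $a_v/b_v$ have the largest denominator. The set of odds is closed under inversion, so $b_v$ bounds the numerators as well.

A closed blanket meets at most $\beta^2$ closed blankets, counting itself. So the vertices can be split into at most $\beta^2$ classes, each with pairwise disjoint closed blankets.

Fix a class $I$. Choose one configuration $u$ such that, for every $v\in I$, some change of $u_v$ multiplies $n(u)$ by $a_v/b_v$. These changes do not affect one another, so $n(u)\prod_{v\in J}a_v/b_v$ is an integer for every $J\subseteq I$.

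For a prime $q$, take $J=\{v\in I:q\mid b_v\}$. None of the corresponding $a_v$ is divisible by $q$, so $q$ divides $n(u)$ at least as often as it divides $\prod_{v\in I}b_v$. Hence $\prod_{v\in I}b_v\le n(u)\le D^N$. Summing over the classes gives
$$\sum_v\log b_v\le\beta^2N\log D.$$
So at most $\varepsilon N$ vertices have $b_v>D^{\beta^2/\varepsilon}$. ∎

### A.3. Proof of Theorem 13

A Wang tile is a quadruple $\tau=(\tau_N,\tau_E,\tau_S,\tau_W)$ of side colours, and in a tiling adjacent sides must match. Kari [10] proved that the following problem is undecidable. Given a finite tile set containing the blank tile $(0,0,0,0)$, is there a tiling of $\mathbb Z^2$ whose non-blank tiles occupy a finite nonempty set?

Encode the colours in $\mathbb F_2^m$, with the blank colour as $0$. Let $\mathcal T\neq\emptyset$ be the set of non-blank tiles and put $\theta=1/(2|\mathcal T|)$. Take the states $(u,\xi,\eta)\in\mathcal A=\{\pm1\}\times\mathbb F_2^m\times\mathbb F_2^m$, and let $f(u,\xi,\eta)=u$. Write $\xi'$ for the second coordinate of the southern parent and $\eta'$ for the third coordinate of the western parent. Define the CPD
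$$\mathbb P(u,\xi,\eta\mid\text{parents})=\frac1{|\mathcal A|}\Big(1+\theta u\sum_{\tau\in\mathcal T}(-1)^{\tau_N\cdot\xi+\tau_E\cdot\eta+\tau_S\cdot\xi'+\tau_W\cdot\eta'}\Big).$$
It is rational and strictly positive, and summing over $u$ shows that it is normalised.

Let $S$ be a finite nonempty set of vertices. To compute $\mathbb E\prod_{v\in S}U_v$, expand the product of the CPDs over $S$ and its ancestors. Summing over the variables $u_v$ gives zero if $S$ contains a source. Otherwise it keeps the terms that choose a tile of $\mathcal T$ at each vertex of $S$ and the summand $1$ elsewhere. Summing over the $\xi_v$ and $\eta_v$ then keeps the choices in which adjacent colours match, with blank tiles outside $S$. For $S$ without sources, therefore,
$$\mathbb E\prod_{v\in S}U_v=\theta^{|S|}\cdot\#\{\text{tilings whose non-blank tiles occupy exactly }S\}.\tag{7}$$
Any finite pattern can be translated into the region $i+j\ge1$. So the $U_v$ are independent fair signs if and only if the tiling problem has answer no.

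Suppose that (D1) were decidable. Given a tile set, first check by enumeration whether there is a tiling whose non-blank tiles occupy a nonempty subset of a vertex and its two parents. If so, the answer is yes.

If not, (7) shows that $(U_v,U_{pa(v)})$ is uniform for every $v$, where $pa(v)$ is the set of parents. All lumped CPDs are then uniform. So (D1) holds exactly when the $U_v$ are independent fair signs, that is, exactly when the answer is no. This would decide the tiling problem. ∎

## Appendix B. Further examples

**Example 3** (the classical infinite-server queue). Start with no particles. In each step, every particle present leaves independently with probability $1/2$, and then a Poisson(1) number of new particles arrives. Let $U_{t+1}$ indicate that some particle left in step $t+1$, and put $U_0=0$.

The number of particles together with $U_t$ is an irreducible, aperiodic, positive recurrent DTMC. By Poisson thinning, the numbers of departures in different steps are independent Poisson variables. So the $U_t$ are independent and (D1) holds. But $\mathbb P(U_{t+1}=0)=\exp(2^{-t}-1)$ is not eventually periodic.

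**Example 4.** Take a complete binary tree of height $n$ with all edges directed towards the root, and let $X_v=(U_v,H_v)\in\{\pm1\}^2$. At the sources, both coordinates are independent with mean $1/2$. At any other vertex, $U_v$ copies the $H$-coordinate of the left parent and $H_v$ copies that of the right parent. Each copy is flipped independently with probability $1/4$.

This BN has full support, one prior and one CPD. Each $H_v$ is copied at most once, so the $U_v$ are independent and (D1) holds. At distance $t$ from the sources, $\mathbb EU_v=2^{-t-1}$. The lumped CPDs thus differ at every level, and the exceptional vertices in Theorem 12 cannot be removed.
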